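# Improving on Meta-Analysis under Covariate Shift Takes d²/4 Floats

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication is needed to improve on meta-analysis when the Average Treatment Effect (ATE) is estimated from randomized trials with different covariate distributions. With $d$ covariates and a well-conditioned pooled population, there is an all-or-nothing threshold at $d^2/4+O(d)$ floats per study. For two studies, any protocol exchanging fewer than $\lfloor d^2/4\rfloor+d$ floats has a worst-case excess risk at least that of meta-analysis, which sends one float. The bound allows any number of rounds, randomization, and biased or non-regular estimators. Messages may be arbitrary semialgebraic, or more generally o-minimally definable, functions. Conversely, a new estimator comes arbitrarily close to the pooled-data variance with $d^2/4+O(d)$ floats, a quarter of the cost of one-shot inverse variance weighting.

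## 1 INTRODUCTION

When several Randomized Controlled Trials (RCTs) cannot share patient records, the usual remedy is meta-analysis: each study reports its own estimate of the ATE, and the estimates are averaged. If the studies treat different fractions of their patients, this can be much less precise than an analysis of the pooled data.

Khellaf, Bellet and Josse (2025) compare federated estimators that recover this precision under a linear outcome model, and measure their cost in floats per study. For homogeneous populations, averaging the local regression coefficients (1S-SW) attains the pooled variance with $O(d)$ floats. Under covariate shift it no longer does, and they offer two alternatives. One-shot inverse variance weighting (1S-IVW) sends a Gram matrix for each arm, which costs $d^2+O(d)$ floats. Federated gradient descent (GD) costs $O(d)$ floats per round and is assumed to have converged. This leaves open how much of the gain can be guaranteed at intermediate costs.

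**Contributions.** We show that there is no gradual trade-off below $d^2/4$ floats.

1. If a study exchanges fewer than $\lfloor d^2/4\rfloor+d$ floats, then for some Gaussian covariate shift the estimator does no better than a meta-analysis of that study and the pooled remainder (Theorem 1). On the same instance, pooling yields almost its largest possible gain.
2. A warm start built from one subspace per study, followed by a number of gradient steps that depends on neither $n$ nor $d$, comes arbitrarily close to the pooled variance with $d^2/4+O(d)$ floats (Theorem 2). The constant $1/4$ is therefore sharp.
3. Below the threshold, no test can reliably detect a study-effect, however many standard errors large it is (Proposition 1). The decision diagram of Khellaf et al. asks the analyst whether such effects are present.

**Related work.** The one-shot estimators go back to Xiong et al. (2023). Neither that paper nor Khellaf et al. (2025) proves communication lower bounds.

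Lower bounds for real-valued messages begin with Abelson (1980), who used the rank of a mixed Hessian. Grigoriev (2008) applied this method to recognizing hypersurfaces, and Blanc et al. (2026) develop it further. For the function that arises here, the mixed Hessian has rank at most $d$. Luo and Tsitsiklis (1993) obtained a quadratic bound for an entry of the inverse of a sum of two matrices, under a restriction on the protocols. These works concern exact computation or recognition. An exact bound does not settle our question, since we must exclude even a weak correlation with the correction that pooling makes.

For messages counted in bits, quadratic bounds are known for linear algebra and regression (Li et al., 2014; Vempala et al., 2020; Ghadiri et al., 2024). They do not apply to real numbers of unlimited precision. The closest instance to ours is that of Dagan, Kur and Shamir (2019), who use two half-dimensional subspaces to prove a one-way $\Omega(d^2)$-bit bound for finding an approximate null vector. Our estimator borrows two familiar ideas: averaging spectral projectors (Fan et al., 2019) and refining an initial estimate with global gradients (Jordan et al., 2019).

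## 2 GENERAL FRAMEWORK

**Notations.** There are $K\ge2$ studies and $d\ge2$ covariates. Study $k$ has $n\rho_k$ patients, a fraction $p_k\in(0,1)$ of whom are treated. These proportions are fixed by design, and $n$ ranges over the values that make all arm sizes integers. We put $p=\sum_k\rho_kp_k$ and $\eta=\min_k\min(p_k,1-p_k)$.

Patients are independent. In study $k$ the covariates have the same law in both arms. We write $X'=(1,X^\top)^\top$ and $A_k=\mathbb E_k(X'X'^\top)$. In arm $w\in\{0,1\}$,
$$Y=X'^\top\theta^{(w)}+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0,\qquad \mathbb V(\varepsilon\mid X)=\sigma^2 .$$
The ATE is $\tau=\mu^\top(\theta^{(1)}-\theta^{(0)})$, where $\mu=\sum_k\rho_k\mathbb E_kX'$. A *design* $P$ specifies the laws of the covariates and errors.

**Condition 1 (Well-Conditioned Pooled Population).** Each $A_k$ is invertible, and $\kappa^{-1}I\preceq\sum_k\rho_kA_k\preceq\kappa I$.

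We fix any $\kappa>1$ and denote this class of designs by $\mathcal P_\kappa$. An individual study may have very little variation in some directions, for instance because of its eligibility criteria.

**Protocols.** Counting floats requires a restriction on messages, since interleaving digits would pack a whole matrix into one number. We fix an o-minimal expansion of the real field and require messages to be *definable* in it (van den Dries, 1998). The reader may take this to mean semialgebraic. That case covers arithmetic, comparisons, matrix inversion, eigendecomposition and exact polynomial optimization. Exponentials and logarithms may be added (Wilkie, 1996).

**Definition 1 (Protocol).** Each study holds the Gram matrix of $(1,X,Y)$ in each arm and has a link to a server. All parties share a vector $\omega_0$ of fixed dimension, independent of the data, whose law may depend arbitrarily on $n$. It holds sample sizes, tuning constants and random seeds.

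A protocol is a finite program with definable steps. Each float sent is a function of $\omega_0$, the sender's input and the floats the sender has received. On each link, the direction of the next float, or the end of the exchange, is determined by $\omega_0$ and the earlier floats on that link. The server outputs the result. The *cost* of a link is the largest number of floats it carries, counting both directions.

This includes the meta-analysis and one-shot estimators of Khellaf et al., and full-batch FedAvg with fixed numbers of rounds and local steps.

**Risk.** To cover non-regular estimators, we use the local asymptotic risk around $\theta=(\theta^{(1)},\theta^{(0)})=0$:
$$\mathcal R(\hat\tau;P)=\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{|\theta|\le L/\sqrt n}\mathbb E\min\{n(\hat\tau-\tau)^2,L\}.$$
For the pooled OLS G-formula and for sample-size-weighted meta-analysis (Meta-SW), the usual OLS expansion gives the risks
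$$V_{\rm pool}(P)=\sigma^2\sum_{w}\mu^\top M_w^{-1}\mu,\qquad V_{\rm meta}=\sigma^2\sum_k\frac{\rho_k}{p_k(1-p_k)},$$
where $M_1=\sum_k\rho_kp_kA_k$ and $M_0=\sum_k\rho_k(1-p_k)A_k$. The first entry of $\mu$ is $1$, and the first diagonal entries of $M_1$ and $M_0$ are $p$ and $1-p$. By Cauchy–Schwarz,
$$V_{\rm pool}(P)\ \ge\ V_0:=\frac{\sigma^2}{p(1-p)},\tag{1}$$
with equality when the two pooled arms have the same covariate mean.

## 3 BELOW THE THRESHOLD

Set $c_d=\lfloor d^2/4\rfloor+d$. Let $p_{-k}$ be the treated fraction outside study $k$, and define
$$V^{(k)}=\sigma^2\left(\frac{\rho_k}{p_k(1-p_k)}+\frac{1-\rho_k}{p_{-k}(1-p_{-k})}\right).$$
This is the Meta-SW variance when all the other studies are treated as a single trial. It equals $V_{\rm meta}$ when $K=2$. By strict convexity, it exceeds $V_0$ whenever $p_k\ne p$.

**Theorem 1 (proof in Appendix A.4).** *Let $\hat\tau$ be computed by a protocol whose link to study $k$ has cost less than $c_d$. For every $\epsilon>0$ there is a design $P\in\mathcal P_\kappa$, with Gaussian covariates and errors, such that*
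$$\mathcal R(\hat\tau;P)\ge V^{(k)}-\epsilon\qquad\text{and}\qquad V_{\rm pool}(P)\le V_0+\epsilon .$$

The other links may have any finite cost. Since $\kappa$ can be close to $1$, the bound holds even when the pooled covariates are nearly standardized and uncorrelated.

In the hard designs, the covariates of study $k$ lie near an affine subspace of dimension $\lfloor d/2\rfloor$. Those of the other studies lie near a complementary subspace. The two subspaces meet at one covariate profile, the only one at which both sides can predict the outcome accurately. Pooling gains precision by comparing these two predictions. We show that a short protocol is insensitive to their difference.

The same obstruction applies to testing. A *study-effect* adds a constant to every outcome of one study.

**Proposition 1 (proof in Appendix A.5).** *Let a test be computed with cost less than $c_d$ on the link to study $k$. For all $t,\epsilon>0$ there is a prior on $(P,\sqrt n\,\theta)$, supported on Gaussian designs in $\mathcal P_\kappa$, with the following property. For every $n$, a study-effect of size $t/\sqrt n$ in study $k$ changes the average rejection probability by at most $\epsilon$.*

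A test of level $\alpha$ therefore has worst-case power at most $\alpha$, however large $t$ is.

## 4 ABOVE THE THRESHOLD

### 4.1 Definition of the Estimator

Let $G_k^{(w)}=n^{-1}\sum X'X'^\top$ and $g_k^{(w)}=n^{-1}\sum X'Y$, with sums over arm $w$ of study $k$. Let $\hat\theta_k^{(w)}$ be the local OLS estimate, and put $G_k=G_k^{(1)}+G_k^{(0)}$. Singular matrices are inverted in the Moore–Penrose sense.

**Step 1. Local projection.** Study $k$ computes the orthogonal projector $\Pi_k$ onto the eigenvectors of $G_k$ with eigenvalue above $\rho_k/(2\kappa)$. It sends the range of $\Pi_k$, the two vectors $\Pi_k\hat\theta_k^{(w)}$, and its covariate mean.

**Step 2. Warm start.** The server forms
$$\tilde\theta_0^{(w)}=\Big(\sum_k\Pi_k\Big)^{-1}\sum_k\Pi_k\hat\theta_k^{(w)} .$$

**Step 3. Gradient steps.** The parties run $T$ rounds of
$$\tilde\theta_{t+1}^{(w)}=\tilde\theta_t^{(w)}+\frac1{2\kappa}\sum_k\big(g_k^{(w)}-G_k^{(w)}\tilde\theta_t^{(w)}\big).$$

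**Definition 2 (Projected Warm Start).** $\hat\tau_{\rm PW}=\bar X'^\top(\tilde\theta_T^{(1)}-\tilde\theta_T^{(0)})$, where $\bar X'$ is the mean of $X'$ over all $n$ patients.

**Theorem 2 (proof in Appendix A.6).** *This protocol has cost at most $(d+1)^2/4+(4T+3)(d+1)$ on each link. Put*
$$\epsilon_T=1024\,\sigma^2\kappa^6\eta^{-1}\Big(\sum_k\rho_k^{-1}\Big)e^{-\eta T/(4\kappa^2)} .$$
*For every $P\in\mathcal P_\kappa$ there is an event, depending only on the covariates $\mathbf X$ and of probability tending to one, on which, for all $\theta$,*
$$\mathbb E(\hat\tau_{\rm PW}\mid\mathbf X)=\mathbb E(\hat\tau_{\rm pool}\mid\mathbf X),\qquad \mathbb V(\hat\tau_{\rm PW}\mid\mathbf X)\le\mathbb V(\hat\tau_{\rm pool}\mid\mathbf X)+\epsilon_T/n .$$
*In particular, $\mathcal R(\hat\tau_{\rm PW};P)\le V_{\rm pool}(P)+\epsilon_T$.*

### 4.2 Comparison of the Federated Estimators

Define the minimax excess risk
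$$\mathcal E(c)=\inf_{\hat\tau}\ \sup_{P\in\mathcal P_\kappa}\{\mathcal R(\hat\tau;P)-V_{\rm pool}(P)\},$$
where the infimum is over protocols with cost at most $c$ on every link. Let $\Delta=\max_kV^{(k)}-V_0$. It is positive unless all the $p_k$ are equal.

**Theorem 3 (All-or-nothing threshold).**

*(i) If $K=2$, then $\mathcal E(c)=\Delta$ for every $1\le c<c_d$, and Meta-SW attains this value.*

*(ii) For any $K$ and any $0<\epsilon<\Delta$, the least $c$ with $\mathcal E(c)\le\epsilon$ is $d^2/4+O(d)$. The implied constant depends only on $\kappa$, $\epsilon/\sigma^2$ and the proportions $\rho_k,p_k$.*

*Proof.* Theorem 1 gives $\mathcal E(c)\ge\Delta$ for $c<c_d$. When $K=2$, Meta-SW has excess risk at most $V_{\rm meta}-V_0=\Delta$ by (1). For the upper bound in (ii), take the least $T$ with $\epsilon_T\le\epsilon$ in Theorem 2. ∎

**Table 1.** Cost and worst-case excess risk for two studies.

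| Estimator | Floats per study | Worst-case excess risk |
|---|---|---|
| Meta-SW | $1$ | $\Delta$ |
| Any protocol | $<\lfloor d^2/4\rfloor+d$ | $\ge\Delta$ |
| Projected warm start | $d^2/4+O(Td)$ | $\le\epsilon_T$ |
| 1S-IVW | $d^2+O(d)$ | $0$ |

For large $d$, the second row covers 1S-SW and GD with up to $d/16-O(1)$ rounds. The loss can be substantial. Two studies of equal size with $p_1=0.9$ and $p_2=0.1$ have $V_{\rm meta}/V_0=25/9$, and the ratio is unbounded as the allocations become more extreme.

## 5 CONCLUSION

If an arbitrarily small loss of precision is tolerated, the leading cost of 1S-IVW can be divided by four and no further. For two studies, nothing cheaper improves on meta-analysis in worst-case excess risk.

The lower bound concerns a fixed program, whose length does not grow with $n$. How thin the hard covariate distributions are depends on that program, and our proof gives no rate. For bounded coefficients, plain GD reaches pooled accuracy with $O(d\log n)$ floats, which can be cheaper when $\log n\ll d$. Without the conditioning bound in Condition 1, the lower bound still holds, but we do not know whether the constant $1/4$ is attainable.

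# Supplementary Materials

## A PROOFS

Appendix A.1 shows that a short smooth protocol cannot recognize the hypersurface on which two regression functions are compatible. Appendices A.2 and A.3 deduce that the output of any short definable protocol varies little across this hypersurface. Appendices A.4 and A.5 draw the statistical consequences.

### A.1 A two-party problem

Let $d_1=\lfloor d/2\rfloor$ and $d_2=d-d_1$. Alice holds $x=(E,a,u)$, where $E\in\mathbb R^{d_2\times d_1}$, $a\in\mathbb R^{d_2}$, and $u$ is an affine function on $\mathbb R^{d_1}$. Bob holds $y=(E',b,u')$, where $E'\in\mathbb R^{d_1\times d_2}$, $b\in\mathbb R^{d_1}$, and $u'$ is an affine function on $\mathbb R^{d_2}$. Each input has dimension
$$q=(d_1+1)(d_2+1)=c_d+1 .$$

We restrict $(E,a,E',b)$ to a small open cube $\mathcal C$ centred at $0$. The affine subspaces $\{(\xi,E\xi+a)\}$ and $\{(E'\xi'+b,\xi')\}$ of $\mathbb R^d$ then meet at a single point $(\xi_*,\xi'_*)$. Define
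$$F(x,y)=u(\xi_*)-u'(\xi'_*),\qquad\mathcal H=\{F=0\}.$$
The set $\mathcal H$ is a smooth hypersurface. It consists of the inputs for which there is an affine function $h$ on $\mathbb R^d$ with
$$u(\xi)=h(\xi,E\xi+a),\qquad u'(\xi')=h(E'\xi'+b,\xi').\tag{2}$$
This $h$ is unique, so $(E,a,E',b,h)$ are global coordinates on $\mathcal H$.

**Derivatives of $F$.** For $v=(\xi,\nu)$ and $v'=(\nu',\xi')$ in $\mathbb R^{d_1}\times\mathbb R^{d_2}$, put
$$\ell_x(v)=u(\xi)+\nu^\top(E\xi+a),\qquad \ell'_y(v')=-u'(\xi')+\nu'^\top(E'\xi'+b).$$
These quadratics depend linearly on $x$ and $y$. Their Hessians are
$$S_x=\begin{pmatrix}0&E^\top\\E&0\end{pmatrix},\qquad S'_y=\begin{pmatrix}0&E'\\E'^\top&0\end{pmatrix}.$$
The function $F$ is the stationary value of $\ell_x(v)+\ell'_y(v')-v^\top v'$. From now on $(v,v')$ denotes the stationary point, which solves $v'=\nabla\ell_x(v)$ and $v=\nabla\ell'_y(v')$.

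For a direction $\alpha$ in Alice's space and a direction $\beta$ in Bob's, write $r_\alpha=\nabla\ell_\alpha(v)$ and $r'_\beta=\nabla\ell'_\beta(v')$. With $\Gamma=(I-S'_yS_x)^{-1}$, differentiation gives
$$\partial_\alpha F=\ell_\alpha(v),\quad \partial_\beta F=\ell'_\beta(v'),\quad \partial_\beta v=\Gamma r'_\beta,\quad \partial_\alpha v'=\Gamma^\top r_\alpha,\quad \partial_\alpha\partial_\beta F=r_\alpha^\top\Gamma r'_\beta.\tag{3}$$

Let $E_\alpha$ and $E'_\beta$ be the matrix components of $\alpha$ and $\beta$. A quadratic is determined by its value, gradient and Hessian at a point. By a dimension count, $\alpha\mapsto(\partial_\alpha F,r_\alpha,E_\alpha)$ is therefore a linear bijection onto $\mathbb R\times\mathbb R^d\times\mathbb R^{d_2\times d_1}$. The analogous statement holds for $\beta$.

Finally, the pairing
$$(E_\alpha,E'_\beta)\mapsto\operatorname{tr}(\Gamma S'_\beta\Gamma^\top S_\alpha)\tag{4}$$
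equals $2\operatorname{tr}(E_\alpha E'_\beta)$ when $E=E'=0$. We take $\mathcal C$ small enough that it is nondegenerate throughout.

**Regular protocols.** A *regular protocol* on an open set $\Omega$ of inputs is a sequence of messages $m_1,\dots,m_J$. Each has the form $m_j=\phi_j(x,m_{<j})$ or $m_j=\phi_j(y,m_{<j})$, with $\phi_j$ of class $C^2$. We require the partial gradients $\nabla_x\phi_j$ of Alice's messages to be linearly independent, and likewise the partial gradients $\nabla_y\phi_j$ of Bob's.

Let $T_j\subset\mathbb R^q$ be the common kernel of Alice's partial gradients among the first $j$ messages. Define $T'_j$ in the same way for Bob. Then
$$\dim T_J+\dim T'_J=2q-J.\tag{5}$$
By induction on the messages, $T_j\times T'_j$ is the kernel of the differential of $(m_1,\dots,m_j)$. The space $T_j$ is a $C^1$ function of $(x,m_{<j})$. Consequently:

(∗) The orthogonal projector onto $T_j$ has zero derivative along every $\beta\in T'_j$, and symmetrically for $T'_j$.

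**Lemma 1.** *Suppose $J<q$. Every nonempty relatively open subset of $\mathcal H\cap\Omega$ contains a point at which $\partial_\beta F\ne0$ for some $\beta\in T'_J$. The same holds with Alice and Bob exchanged.*

*Proof.* Suppose instead that $\partial_\beta F=0$ for all $\beta\in T'_J$ throughout such a subset. Consider the maps $\alpha\mapsto(\partial_\alpha F,r_\alpha)$ on $T_j$ and $\beta\mapsto(\partial_\beta F,r'_\beta)$ on $T'_j$. We work at a point where all their ranks are locally constant on $\mathcal H$; such points are dense. Define
$$P_j=\{r_\alpha:\alpha\in T_j,\ \partial_\alpha F=0\},\qquad Q_j=\{\Gamma r'_\beta:\beta\in T'_j,\ \partial_\beta F=0\},$$
$$U=\{\alpha\in T_J:\partial_\alpha F=0,\ r_\alpha=0\},\qquad U'=\{\beta\in T'_J:\partial_\beta F=0,\ r'_\beta=0\}.$$
The chains $P_j$ and $Q_j$ decrease from $P_0=Q_0=\mathbb R^d$. At each step at least one of them is unchanged, because only one party speaks.

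*Step 1: $P_J\perp Q_J$.* A direction $\alpha\in T_J$ with $\partial_\alpha F=0$ is tangent to $\mathcal H$. Differentiating the hypothesis along $\alpha$ and using (∗) gives $\partial_\alpha\partial_\beta F=0$ for all $\beta\in T'_J$. Now apply (3).

*Step 2: for $\alpha\in U$, $\beta\in U'$ and every $j$,*
$$S_\alpha Q_j\subset P_j,\qquad \Gamma S'_\beta\Gamma^\top P_j\subset Q_j.\tag{6}$$
The derivative of a $C^1$ matrix function $D$ of constant rank maps $\ker D$ into the range of $D$. To see this, extend a kernel vector to a $C^1$ section of the kernel and differentiate.

Take for $D$ the projector onto $T_j$ followed by $\tilde\alpha\mapsto(\ell_{\tilde\alpha}(v),\nabla\ell_{\tilde\alpha}(v))$, viewed as a function on $\mathcal H$. Then $\alpha\in\ker D$. Differentiate along any $\tilde\beta\in T'_j$ with $\partial_{\tilde\beta}F=0$, which is tangent to $\mathcal H$. By (∗) and (3),
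$$(\partial_{\tilde\beta}D)\alpha=\big(r_\alpha^\top\Gamma r'_{\tilde\beta},\ S_\alpha\Gamma r'_{\tilde\beta}\big)=\big(0,\ S_\alpha\Gamma r'_{\tilde\beta}\big).$$
This vector lies in the range of $D$ and has first entry zero. Hence $S_\alpha\Gamma r'_{\tilde\beta}\in P_j$. Exchanging the parties gives $S'_\beta\Gamma^\top P_j\subset\Gamma^{-1}Q_j$, which is the second inclusion.

*Step 3: $U$ and $U'$ are orthogonal for the pairing (4).* Let $B=\Gamma S'_\beta\Gamma^\top S_\alpha$, with $\alpha\in U$ and $\beta\in U'$. Whether $Q_j=Q_{j-1}$ or $P_j=P_{j-1}$, (6) gives $BQ_{j-1}\subset Q_j$. So $B^J$ has range in $Q_J$, and $S_\alpha B^J$ has range in $P_J$. Since $B^\top S_\alpha=S_\alpha B$, Step 1 yields
$$0=(B^J)^\top S_\alpha B^J=S_\alpha B^{2J}.$$
Thus $B^{2J+1}=0$, and so $\operatorname{tr}B=0$.

*Step 4: counting.* The maps $\alpha\mapsto E_\alpha$ and $\beta\mapsto E'_\beta$ are injective on $U$ and $U'$. Step 3 therefore gives $\dim U+\dim U'\le d_1d_2$. Step 1 gives $\dim P_J+\dim Q_J\le d$. Moreover,
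$$\dim T_J\le1+\dim P_J+\dim U,\qquad \dim T'_J=\dim Q_J+\dim U'.$$
The total is at most $1+d+d_1d_2=q$, which contradicts (5). The statement with the parties exchanged has the same proof. ∎

### A.2 Definable families

We use the following standard facts (van den Dries, 1998, Chapters 3, 6 and 7).

- *Cell decomposition.* Given finitely many definable sets and functions, the space splits into finitely many cells compatible with the sets, on each of which the functions are $C^3$.
- *Monotonicity.* A definable function of one real variable is eventually monotone.
- *Uniform finiteness.* In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.
- *Definable choice.* A definable family of nonempty sets has a definable selection.

**Lemma 2.** *Let $O$ be an open box, and let $f_\lambda(o)$ be definable in $(o,\lambda)\in O\times(1,\infty)$.*

*(a) Given a finite definable partition of $O\times(1,\infty)$, there are a sub-box $O'$ and a number $\lambda_0$ such that $O'\times(\lambda_0,\infty)$ lies in one piece and $f$ is $C^3$ there.*

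*(b) If $f$ is bounded, then on some sub-box $f_\lambda$ converges in $C^2$ as $\lambda\to\infty$.*

*(c) For a definable family of subsets of the unit cube and any $\epsilon>0$, there is $r>0$ such that every member of measure at least $\epsilon$ contains a cube of side $r$.*

*Proof.* (a) Take a cell decomposition with $\lambda$ as the last coordinate. Above an open cell of $O$, the top cell is the region above the graph of a continuous function. That function is bounded on a small box.

(b) By (a), we may assume that $f$ and each of its $o$-derivatives of order at most two are monotone in $\lambda$, in a direction independent of $o$. Their limits are definable. After shrinking the box, each limit is either continuous or identically infinite. By Dini's theorem, convergence is uniform on a closed sub-box. A derivative of a uniformly bounded family cannot tend uniformly to $\pm\infty$. By induction on the order, all the limits are finite.

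(c) We use induction on the dimension, the case of dimension zero being trivial. Let $N$ bound the number of components of a member $B$ on lines parallel to the last axis, and put $r_1=\epsilon/(2N)$. The set of $(o,t)$ with $\{o\}\times[t,t+r_1]\subset B$ has measure at least $\epsilon/2$. So does one of its slices at fixed $t$. These slices form a definable family in one dimension less, to which the induction hypothesis applies. ∎

### A.3 Short protocols are insensitive across $\mathcal H$

Let $z=(x,y)$ be the random point of $\mathcal H$ for which $(E,a,E',b)$ is uniform on $\mathcal C$ and, independently, the coefficient vector of $h$ is uniform on $[0,1]^{d+1}$. Write
$$\operatorname{osc}_\delta\psi(z)=\sup_{|\tilde z-z|\le\delta}|\psi(\tilde z)-\psi(z)|,$$
where the input $\tilde z$ need not belong to $\mathcal H$.

**Lemma 3.** *Consider a definable two-party protocol that exchanges fewer than $q$ floats and depends on a finite-dimensional public parameter $\omega$. Suppose Bob's output $\psi_\omega(x,y)$ is uniformly bounded. Then*
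$$\varpi(\delta):=\sup_\omega\ \mathbb E\,\operatorname{osc}_\delta\psi_\omega(z)\longrightarrow0\qquad(\delta\to0).$$

*Proof.* Suppose not. Then there is $\epsilon>0$ such that, for every $\delta$, some $\omega$ makes the set $\{\operatorname{osc}_\delta\psi_\omega>\epsilon\}$ have probability at least $\epsilon$. By Lemma 2(c), each of these sets contains a cell of a fixed finite grid in the coordinates of $\mathcal H$.

One open grid cell $\mathcal B$ occurs for arbitrarily small $\delta$. Since the oscillation increases with $\delta$, it occurs for all $\delta$. Definable choice gives a definable path $\omega(\lambda)$ with
$$\operatorname{osc}_{1/\lambda}\psi_{\omega(\lambda)}>\epsilon\quad\text{on }\mathcal B.\tag{7}$$
We now renormalize the messages along this path so that they converge to a regular protocol.

*Claim.* For each $t<q$ there are an open set $\Omega$ meeting $\mathcal B$ and, for large $\lambda$, messages $m^\lambda=(m^\lambda_1,\dots,m_J^\lambda)$ with $J\le t$, such that:

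1. their message functions $\phi_j^\lambda$ form definable families and converge in $C^2$ to those of a regular protocol $m$ on $\Omega$;
2. on $\Omega$, the first $t$ original messages are functions of $(\lambda,m^\lambda)$.

We pad an exchange that has ended with constant messages. The case $t=0$ is trivial. Assume the claim for $t$.

*Alice's view can be made generic.* Shrink $\Omega$ around a point of $\mathcal B$. Split the coordinates of $x$ as $(\hat x,\tilde x)$, so that Alice's partial gradients with respect to $\hat x$ form an invertible matrix. Put
$$W^\lambda=(m^\lambda,\tilde x),\qquad W=(m,\tilde x).$$
By $C^1$ convergence and the inverse function theorem, for small $\Omega$ and large $\lambda$, Alice's equations $m_j^\lambda=\phi_j^\lambda(x,m^\lambda_{<j})$ determine $\hat x$ from $W^\lambda$. Anything Alice can compute at this stage therefore has the form $\chi_\lambda(W^\lambda)$ with $\chi$ definable. We extend $\chi_\lambda$ by zero outside the image of $W^\lambda$.

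The kernel of $dW$ is $\{0\}\times T'_J$, and a dimension count shows that $W$ is a submersion. By Lemma 1, this kernel is transverse to $\mathcal H$ at some point of $\mathcal B\cap\Omega$. There the restriction of $W$ to $\mathcal H$ is also a submersion. Hence $W(\mathcal B\cap\Omega)$ contains an open box $O$.

It follows that, *for any sub-box $O'$ of $O$, we can shrink $\Omega$ so that it still meets $\mathcal B$ and $W^\lambda(\Omega)\subset O'$ for all large $\lambda$.* The same holds for Bob's view.

*Adding a message.* The identity of the next sender is a function of $(\lambda,m^\lambda)$. By the preceding paragraph and Lemma 2(a), we may take it to be constant. Say the sender is Alice, and her message is $\chi_\lambda(W^\lambda)$. By Lemma 2(a) again, on a sub-box and for large $\lambda$, the function $\chi_\lambda$ is $C^1$ and one of two cases holds.

In the first case, $\nabla_{\tilde x}\chi_\lambda=0$. The message is then already a function of $(\lambda,m^\lambda)$, and we add nothing.

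In the second case, there is a fixed index $i$ with $|\partial_{\tilde x_i}\chi_\lambda|=\max_l|\partial_{\tilde x_l}\chi_\lambda|>0$. Translate coordinates so that the box is centred at $\tilde x=0$. On a smaller concentric box, define $f_\lambda(m,\tilde x)$ as the unique number $s$ such that $(m,se_i)$ is in the larger box and
$$\chi_\lambda(m,se_i)=\chi_\lambda(m,\tilde x).$$
Uniqueness follows from strict monotonicity in $\tilde x_i$. For existence, put $s_\pm=\tilde x_i\pm\sum_{l\ne i}|\tilde x_l|$. Since the $i$-th derivative dominates, $\chi_\lambda$ is monotone in opposite senses along the segments from $\tilde x$ to $s_+e_i$ and to $s_-e_i$. The intermediate value theorem gives a solution, with
$$|f_\lambda(m,\tilde x)-\tilde x_i|\le\sum_{l\ne i}|\tilde x_l|.\tag{8}$$

The pointwise limit $f$ of $f_\lambda$ exists, is definable, and satisfies (8). Suppose $\nabla_{\tilde x}f$ vanished almost everywhere. Then for almost every $m$, cell decomposition would show that $f(m,\cdot)$ takes finitely many values outside a null set. This contradicts (8) near the $i$-th axis.

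By Lemma 2(b), there is thus a sub-box on which $\nabla_{\tilde x}f\neq0$ and $f_\lambda\to f$ in $C^2$. We shrink $\Omega$ accordingly and append the message $m^\lambda_{J+1}=f_\lambda(m^\lambda,\tilde x)$. Its limiting partial gradient is nonzero and has no $\hat x$ component, so the extended protocol is regular. The original message equals $\chi_\lambda(m^\lambda,m_{J+1}^\lambda e_i)$. This proves the claim.

*Conclusion.* After the last message we still have $J<q$, so Bob's view can be made generic. His output is a bounded definable function of $\lambda$ and of that view. By Lemma 2(b), $\psi_{\omega(\lambda)}$ converges uniformly to a continuous function on an open set that meets $\mathcal B$. This contradicts (7). ∎

### A.4 Proof of Theorem 1

Alice plays study $k$. Bob plays the server and all the other studies. Write $\rho_A=\rho_k$ and $\rho_B=1-\rho_k$.

**The designs.** Take $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $X=X^\circ+\gamma\zeta$, where $\zeta\sim\mathcal N(0,I_d)$ and
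$$X^\circ=\begin{cases}(\xi,\ E\xi+a),&\xi\sim\mathcal N(0,\rho_A^{-1}I_{d_1}),\quad\text{in study }k,\\[2pt](E'\xi'+b,\ \xi'),&\xi'\sim\mathcal N(0,\rho_B^{-1}I_{d_2}),\quad\text{in the other studies.}\end{cases}$$
All these Gaussian variables are independent.

When $(E,a,E',b)=0$ and $\gamma=0$, every study has covariate mean zero and $\sum_l\rho_lA_l=I$. Hence $V_{\rm pool}=V_0$ at that point. By continuity, for small $\mathcal C$ and all small $\gamma>0$, the designs belong to $\mathcal P_\kappa$ and satisfy $V_{\rm pool}\le V_0+\epsilon$.

**The prior.** Draw $(E,a,E',b)$ uniformly on $\mathcal C$. Independently draw affine functions $h^{(1)}$ and $h^{(0)}$ with coefficient vectors uniform on $[0,1]^{d+1}$. For a large constant $\Lambda$, the outcome in arm $w$ is $Y=\Lambda n^{-1/2}h^{(w)}(X)+\varepsilon$.

We first analyze the surrogate model
$$Y=\Lambda n^{-1/2}h^{(w)}(X^\circ)+\varepsilon .\tag{9}$$
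It has the same ATE. The Kullback–Leibler divergence between the two laws of the whole sample is at most $\Lambda^2\gamma^2d/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most
$$\Lambda\gamma\sqrt d/(2\sigma).\tag{10}$$

Let $u^{(w)}$ and $u'^{(w)}$ be the restrictions (2) of $h^{(w)}$. Let $Z_A^{(w)}$ and $Z_B^{(w)}$ be $\sqrt n$ times the mean error in arm $w$ on each side. These four variables are independent centred Gaussians whose laws do not depend on $n$. We have
$$\sqrt n\,\tau=\Lambda\sum_w(2w-1)\big(\rho_Au^{(w)}(0)+\rho_Bu'^{(w)}(0)\big).\tag{11}$$
Define
$$N=\sum_w(2w-1)\big(\rho_AZ_A^{(w)}+\rho_BZ_B^{(w)}\big),$$
so that $N\sim\mathcal N(0,V^{(k)})$. Put $e=\sqrt n(\hat\tau-\tau)$, and let $\psi$ be $e-N$ clipped to $[-M,M]$.

**The output $\psi$ is almost uncorrelated with $N$.** Fix an arm $w$, and give the parties the inputs
$$x=(E,a,u^{(w)}),\qquad y=(E',b,u'^{(w)}).$$
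Collect in $\omega$ the quantities $\omega_0,n,\Lambda,\gamma,h^{(1-w)}$, together with the Gram matrices of $(1,\xi,\zeta,\varepsilon)$, or $(1,\xi',\zeta,\varepsilon)$, in every arm of every study. The dimension of $\omega$ does not depend on $n$. The point $z=(x,y)$ is independent of $\omega$ and has the law used in Lemma 3.

From $\omega$ and its own input, each party can definably compute the Gram matrices of its studies under (9). This also makes sense off $\mathcal H$, with $u^{(w)}(\xi)$ and $u'^{(w)}(\xi')$ in place of $h^{(w)}(X^\circ)$, and with $\tau$ defined by (11).

The parties run the protocol, and Alice sends her part of (11) as one further float. Bob can then output $\psi=\psi_\omega(x,y)$. Fewer than $c_d+1=q$ floats are used, so Lemma 3 applies. Its modulus $\varpi$ depends on the protocol and on $M$, but not on $n$, $\Lambda$ or $\gamma$.

Let $Z=Z_A^{(w)}$. Let $\omega^\circ$ be obtained from $\omega$ by centring Alice's errors in arm $w$. As the errors are Gaussian, $\omega^\circ$ is independent of $Z$. Let $\tilde z$ be obtained from $z$ by adding the constant $Z/\Lambda$ to $u^{(w)}$. Replacing $(\omega,z)$ by $(\omega^\circ,\tilde z)$ changes neither the data nor $\sqrt n\,\tau+N$. Therefore
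$$\psi_\omega(z)=\psi_{\omega^\circ}(\tilde z).$$
Since $\mathbb E[Z\,\psi_{\omega^\circ}(z)]=0$, conditioning on $(\omega^\circ,Z)$ gives
$$|\mathbb E(Z\psi)|\le\mathbb E\big[|Z|\,\varpi(|Z|/\Lambda)\big].$$
The right side tends to $0$ as $\Lambda\to\infty$, by dominated convergence. The same argument applies on Bob's side and in the other arm. Hence $\mathbb E(N\psi)\to0$, uniformly in $n$ and $\gamma$.

**The risk.** On $\{|N|\le M\}$, clipping moves $e-N$ towards $-N$, so $|N+\psi|\le\min(|e|,2M)$. On the complement, $|N+\psi|\le2|N|$. Thus
$$\begin{aligned}\mathbb E\min(e^2,4M^2)&\ge\mathbb E(N+\psi)^2-4\,\mathbb E\big[N^2\mathbf 1_{|N|>M}\big]\\&\ge V^{(k)}+2\,\mathbb E(N\psi)-4\,\mathbb E\big[N^2\mathbf 1_{|N|>M}\big].\end{aligned}$$

Choose $M$, and then $\Lambda$, so that the right side is at least $V^{(k)}-\epsilon/2$. Then choose $\gamma>0$ so small that $4M^2$ times (10) is at most $\epsilon/2$. In the true model we obtain, for every $n$,
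$$\mathbb E\min(e^2,4M^2)\ge V^{(k)}-\epsilon .$$

Let $b_n(P)\le 4M^2$ be this expectation conditional on the design. By the reverse Fatou lemma, some design satisfies $\limsup_nb_n(P)\ge V^{(k)}-\epsilon$. The prior is supported on $|\theta|\le\Lambda\sqrt{2(d+1)/n}$, so $\mathcal R(\hat\tau;P)\ge V^{(k)}-\epsilon$. ∎

### A.5 Proof of Proposition 1

Use the prior and the surrogate model of Appendix A.4, and let $\psi\in[0,1]$ be the output of the test. Introduce the study-effect one arm at a time.

In arm $w$, it amounts to adding $t/\Lambda$ to Alice's function $u^{(w)}$. Any shift already made in the other arm is included in $\omega$. By Lemma 3, each of the two steps changes the average rejection probability by at most $\varpi(t/\Lambda)$, where $\varpi$ is the larger of the two moduli.

By (10), the total change in the true model is at most $2\varpi(t/\Lambda)+\Lambda\gamma\sqrt d/\sigma$. Take $\Lambda$ large and then $\gamma$ small. ∎

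### A.6 Proof of Theorem 2

**Cost.** A subspace of dimension $s$ in $\mathbb R^{d+1}$ is specified by its reduced row echelon form. This takes at most $s(d+1-s)\le(d+1)^2/4$ floats, plus one that labels the pivot set. The projected coefficients and the covariate mean take $2(d+1)+d$ floats. Each gradient round takes $4(d+1)$. All steps are semialgebraic.

**The event.** Put $G=\sum_kG_k$ and $G^{(w)}=\sum_kG_k^{(w)}$. By the law of large numbers and Condition 1, with probability tending to one,
$$\tfrac{3}{4\kappa}I\preceq G\preceq2\kappa I,\qquad G_k^{(w)}\succeq\tfrac\eta2G_k\succ0\quad\text{for all }k,w.$$
We work on this event, conditionally on $\mathbf X$.

**The warm start.** The definition of $\Pi_k$ gives $G_k\preceq2\kappa\Pi_k+\frac{\rho_k}{2\kappa}I$. Summing over $k$ yields $\sum_k\Pi_k\succeq I/(8\kappa^2)$. Each $\hat\theta_k^{(w)}$ is unbiased, so $\tilde\theta_0^{(w)}$ is a linear unbiased estimator of $\theta^{(w)}$. Moreover,
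$$n\,\mathbb V\big(\Pi_k\hat\theta_k^{(w)}\big)=\sigma^2\Pi_k\big(G_k^{(w)}\big)^{-1}\Pi_k\preceq\frac{2\sigma^2}{\eta}\Pi_kG_k^{-1}\Pi_k\preceq\frac{4\kappa\sigma^2}{\eta\rho_k}I .$$
By independence of the studies,
$$n\,\mathbb V(\tilde\theta_0^{(w)})\preceq C_0I,\qquad C_0=256\,\sigma^2\kappa^5\eta^{-1}\sum_k\rho_k^{-1}.$$
By the Gauss–Markov theorem, the difference $D^{(w)}=\tilde\theta_0^{(w)}-\hat\theta_{\rm pool}^{(w)}$ is centred and uncorrelated with $\hat\theta_{\rm pool}^{(w)}$. Hence $n\,\mathbb V(D^{(w)})\preceq C_0I$ as well.

**The gradient steps.** We have
$$\tilde\theta_T^{(w)}-\hat\theta_{\rm pool}^{(w)}=\big(I-G^{(w)}/(2\kappa)\big)^TD^{(w)}.$$
Since $\frac{\eta}{4\kappa}I\preceq G^{(w)}\preceq2\kappa I$, this matrix power has squared norm at most $e^{-\eta T/(4\kappa^2)}$. Also $\bar X'\bar X'^\top\preceq G$, so $|\bar X'|^2\le2\kappa$.

The two arms are conditionally independent. Hence $\hat\tau_{\rm PW}-\hat\tau_{\rm pool}$ is centred, is uncorrelated with $\hat\tau_{\rm pool}$, and has variance at most
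$$4\kappa C_0e^{-\eta T/(4\kappa^2)}/n=\epsilon_T/n.$$
This proves the conditional statement.

**The risk.** The quantity $n\,\mathbb V(\hat\tau_{\rm pool}\mid\mathbf X)$ does not depend on $\theta$ and converges in probability to $V_{\rm pool}(P)$. The conditional bias is $(\bar X'-\mu)^\top(\theta^{(1)}-\theta^{(0)})$, which is $o_P(n^{-1/2})$ uniformly over $|\theta|\le L/\sqrt n$. The truncated loss is bounded, so conditional Jensen and bounded convergence give $\mathcal R(\hat\tau_{\rm PW};P)\le V_{\rm pool}(P)+\epsilon_T$. ∎
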